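# Expected Improvement Is Asymptotically Optimal on High-Dimensional RBF Sample Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Bayesian optimization is usually motivated by the belief that classical acquisition functions cannot cope with high dimension. We test this belief on the model in which Wu et al. (2023) found local search so effective: noiseless sample paths of a Gaussian process with the unit RBF kernel. The domain is $\mathbb R^d$ or a ball many lengthscales wide.

We prove that ordinary expected improvement finds a value of at least $(2-\varepsilon)\sqrt d$ within $O(d/\varepsilon^3)$ evaluations, with probability tending to one. It needs no trust region, gradient step or random perturbation. The same holds for GP-UCB with any fixed exploration parameter. We also prove that no policy exceeds $(2+o(1))\sqrt d$ with $d^{1+o(1)}$ evaluations. For budgets $d\ll n\le d^{1+o(1)}$, one-step lookahead therefore matches the Bayes-optimal $n$-step policy, including the leading constant. In contrast, Thompson sampling finds only $o(\sqrt d)$ with $O(d)$ evaluations.

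## 1 Introduction

The classical guarantees for Bayesian optimization (BO) become informative only after exponentially many evaluations in the dimension $d$. Local methods were designed to avoid this cost (Eriksson et al., 2019; Müller et al., 2021). Wu, Kim, Garnett and Gardner (2023) proved that one of them, GIBO, finds stationary points at a rate polynomial in $d$. They also observed that its solutions on Gaussian process (GP) sample paths are remarkably good, and left the explanation open.

Later experiments showed that carefully implemented expected improvement (EI) competes with specialized high-dimensional methods (Hvarfner et al., 2024; Papenmeier et al., 2025). Neither regret bounds nor stationarity rates can explain this, since neither says what value is found with a budget comparable to $d$. We study two questions.

- **Q1.** What is the best value that any policy can find with a budget close to linear in $d$?
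- **Q2.** Do the classical acquisition functions attain that value, or is a purpose-built method needed?

For the RBF model of Wu et al., the answer to **Q1** is $2\sqrt d$. The theory of spin glasses suggests this level, and we prove it as a limit on all adaptive policies. Our main result answers **Q2**: EI and GP-UCB attain it. In this model, this also settles to leading order a question raised by Frazier (2018), namely how much optimal multi-step planning gains over myopic acquisition.

Our contributions are the following.

1. EI and GP-UCB reach $(2-\varepsilon)\sqrt d$ in $O(d/\varepsilon^3)$ evaluations, even if the acquisition is maximized only up to a constant factor (Theorem 2).
2. No policy does better to leading order with $d^{1+o(1)}$ evaluations (Theorem 1). Both methods are thus asymptotically Bayes optimal (Corollary 1).
3. Below the level $2\sqrt d$, recent progress forces uncertainty about the gradient at the maximizer of the posterior mean (Proposition 1). This holds for every policy, and it is why greedy policies cannot stall.
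4. Thompson sampling fails in the same setting (Proposition 2).

## 2 Background and Related Work

**Bayesian optimization.** We maximize $f$ over a domain $\mathcal X$. A *policy* chooses $x_{t+1}\in\mathcal X$ as a measurable function of the first $t$ observations and an independent random seed. Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation. Let $y_t^*$ be the best observed value, attained at the incumbent $x_t^*$. Expected improvement (Jones et al., 1998) maximizes
$$\mathrm{EI}_t(x)=\mathbb E_{Z\sim\mathcal N(0,1)}\big(\mu_t(x)+\sigma_t(x)Z-y_t^*\big)_+ .$$
GP-UCB maximizes $\mu_t+\beta\sigma_t$. Thompson sampling maximizes a fresh posterior sample.

**Existing bounds.** The rates of Srinivas et al. (2010) for GP-UCB and of Bull (2011) for EI treat $d$ as fixed. For large domains, Wüthrich et al. (2021) guarantee a fraction of the optimum that grows like $\sqrt{\log n}$. Analyses of local BO bound the gradient norm, or the gap to a local optimum under gradient dominance (Wu et al., 2023; Fan et al., 2024; von Rohr et al., 2026). They do not determine the value reached.

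**Standard BO in high dimensions.** Hvarfner et al. (2024) showed that EI favors points correlated with the incumbent. Papenmeier et al. (2025) linked the success of standard BO to local search behavior. Our Lemma 1 quantifies a related one-step effect. Xu et al. (2024) and Doumont et al. (2025) give further evidence that simple methods work well. We know of no earlier theorem that identifies the value found by EI or GP-UCB as $d\to\infty$ with a budget near linear in $d$.

**Random landscapes.** Critical points of high-dimensional Gaussian fields change from saddles to local optima at a threshold level (Bray and Dean, 2007; Auffinger et al., 2013). For the spherical $p$-spin model, the normalized threshold is $2\sqrt{(p-1)/p}$, which tends to our constant $2$. It is reached by the Hessian-based algorithm of Subag (2021) and by low-temperature Langevin dynamics (Sellke, 2024). Lipschitz algorithms cannot exceed it (Huang and Sellke, 2025). Benning and Döring (2026) show that gradient span algorithms have deterministic limits on isotropic GPs.

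These results do not cover EI. It sees only function values, injects no noise, and can depend discontinuously on the data.

## 3 How Good Can Any Policy Be?

We work throughout in the following model.

**Assumption 1.** The objective is $f\sim\mathcal{GP}(0,k)$ with $k(x,x')=\exp(-|x-x'|^2/2)$, and it is observed without noise. The domain is $\mathcal X=\{x\in\mathbb R^d:|x|\le\rho_d\}$, where $\rho_d\to\infty$ at any rate. The choice $\rho_d=\infty$ is allowed.

All limits are taken as $d\to\infty$. "With high probability" means with probability tending to one.

**Theorem 1.** *Let $n\le d^{1+o(1)}$ and $\varepsilon>0$. Uniformly over all policies, $y_n^*\le(2+\varepsilon)\sqrt d$ with high probability, and $\mathbb E y_n^*\le(2+o(1))\sqrt d$.*

Computation is unrestricted, so the theorem covers the Bayes-optimal policy. It also bounds the true values found from noisy observations, because a policy can add noise to its own data.

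The global maximum is of order at least $\sqrt{d\log\rho_d}$. At these budgets, every policy thus obtains a vanishing fraction of it, and the meaningful benchmark is $2\sqrt d$. After a change of sign, Wu et al. report median values of $12.9$ at $d=50$ and about $18.3$ at $d=100$. Both are roughly $91\%$ of this benchmark.

## 4 A Class of Greedy Policies

Our analysis uses one property of the acquisition rule.

**Definition 1.** Let $\kappa,\beta>0$ be independent of $d$. A policy is *$(\kappa,\beta)$-greedy* if, for every $t\ge d/2$,
$$\mathrm{EI}_t(x_{t+1})\ \ge\ \kappa\,\sup_{x\in\mathcal X}\big\{\mu_t(x)+\beta\sigma_t(x)-y_t^*\big\}.$$

The first $\lceil d/2\rceil$ evaluations are arbitrary, which leaves room for an initial design.

Let $\Phi$ be the standard normal distribution function. Restricting the expectation in EI to the event $Z\ge\beta$ gives
$$\mathrm{EI}_t(x)\ge\Phi(-\beta)\big(\mu_t(x)+\beta\sigma_t(x)-y_t^*\big).$$
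For any fixed $\theta\in(0,1]$, the class therefore contains both of the following.

- **Expected improvement.** A policy that attains $\theta\sup_x\mathrm{EI}_t(x)$ is $(\theta\Phi(-1),1)$-greedy.
- **GP-UCB.** A policy that attains a fraction $\theta$ of $\sup_x(\mu_t+\beta\sigma_t-y_t^*)$ is $(\theta\Phi(-\beta),\beta)$-greedy.

## 5 Convergence Results

**Notation.** We normalize by setting
$$u_t=\frac{\mu_t}{\sqrt d},\qquad Y_t=\frac{y_t^*}{\sqrt d},\qquad M_t=\sup_{\mathcal X}u_t,\qquad V_t(x)=\frac1d\operatorname{tr}\operatorname{Cov}_t\big(\nabla f(x)\big).$$
Here $\operatorname{Cov}_t$ is the posterior covariance after $t$ evaluations. The quantity $V_t(x)\in[0,1]$ is the fraction of the gradient that is still unknown. Up to scaling, it is the criterion that GIBO minimizes.

### 5.1 Greedy Policies Reach the Optimal Value

**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix $\varepsilon\in(0,1)$ and $\kappa,\beta>0$, and put $\zeta=\min\{1,\kappa\beta^2/24\}$. With high probability, any $(\kappa,\beta)$-greedy policy satisfies*
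$$y_n^*\ge(2-\varepsilon)\sqrt d\qquad\text{for all }n\ge \frac{C\,d}{(\zeta\varepsilon)^3}.$$

**Corollary 1.** *Suppose $n/d\to\infty$ and $n\le d^{1+o(1)}$. For EI, and for GP-UCB with fixed $\beta>0$,*
$$\frac{y_n^*}{\sqrt d}\to2\ \text{ in probability},\qquad \frac{\mathbb E\,y_n^*}{\sup_\pi\mathbb E_\pi\,y_n^*}\to1,$$
*where the supremum is over all policies.*

Linear dependence on $d$ is necessary, since every policy has $\mathbb Ey_n^*\le\sqrt n$ (Appendix A).

Because $\rho_d$ may grow arbitrarily slowly, Theorem 2 also holds with probability $1-\varepsilon$ once $d$ and the radius exceed constants depending on $\varepsilon,\kappa,\beta$. The lengthscale may thus be a small fixed fraction of the domain's diameter.

### 5.2 Why Greedy Policies Do Not Stall

The first ingredient says that gradient uncertainty at the incumbent produces progress.

**Lemma 1.** *Fix $\alpha\ge1$ and $\beta>0$, and let $d$ be large. Suppose that $u_t$ has squared RKHS norm at most $2\alpha$, that $Y_t\le3$, and that $V_t(x_t^*)\ge d^{-1/2}$. Then*
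$$\sup_{x\in\mathcal X}\big\{\mu_t(x)+\beta\sigma_t(x)-y_t^*\big\}\ge\frac{\beta^2\,V_t(x_t^*)}{24\sqrt d}.$$

Total progress is bounded, so a greedy policy must eventually learn most of the gradient at its incumbent. In this sense it behaves like a local method.

**Challenges.** Lemma 1 does not say at what level this happens. The policy might settle at a saddle point whose ascent directions it has never measured. Such directions are absent from the posterior mean, and there is no injected noise to reveal them. The second ingredient is a converse: below the level $2$, progress produces gradient uncertainty.

**Proposition 1.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Fix $\alpha,L\ge1$ and $\eta>0$. Take any policy and deterministic times $0\le s<t\le\alpha d$ with $t-s\le Ld$. With high probability, uniformly in these choices, every $x\in\mathcal X$ whose value $E=u_t(x)$ satisfies $0\le E<2$ and $E\ge M_t-d^{-1/2}$ obeys*
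$$V_t(x)\ \ge\ c_1\min\Big\{\frac{(2-E)^2}{L^2},\ (2-E)(E-M_s)\Big\}-\eta .$$

Divide time into blocks of $Ld$ evaluations. While $E\le2-\varepsilon$, a small gain $\delta$ in one block forces uncertainty of order $\varepsilon\delta$ during most of the next. Lemma 1 converts this into a gain of order $L\varepsilon\delta$. When $L$ is a large multiple of $1/\varepsilon$, the gains cannot die out.

### 5.3 Thompson Sampling

Not every standard policy has this behavior.

**Proposition 2.** *Suppose $\rho_d<\infty$ and $n=O(d)$. Under Thompson sampling, $y_n^*/\sqrt d\to0$ in probability.*

A posterior sample almost always has a higher peak in unexplored territory than anywhere the data look promising. Thompson sampling therefore never builds on what it has found.

## 6 Discussion and Open Questions

On RBF sample paths with near-linear budgets, an explicitly local design offers no leading-order gain in value over EI. Its advantage may instead be computational. Definition 1 requires maximizing the acquisition up to a constant factor, and we do not bound the cost of doing so. The weak GP-UCB baseline of Wu et al. should be read with this requirement, and our fixed $\beta$, in mind.

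Our results are asymptotic, and the constants are large. Theorem 2 assumes noiseless observations, a known RBF kernel, and a domain without corners. Extensions to noise, Matérn kernels and the cube remain open. We do not know the optimal dependence on $\varepsilon$. Finally, Theorem 1 applies to GIBO, but we have not shown that GIBO attains the bound.

## References

- A. Auffinger, G. Ben Arous, J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, 2013.
- V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, 1961.
- F. Benning, L. Döring. Gradient span algorithms make predictable progress in high dimension. *JMLR*, 2026.
- A. Bray, D. Dean. Statistics of critical points of Gaussian fields on large-dimensional spaces. *Phys. Rev. Lett.*, 2007.
- A. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.
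- C. Doumont, D. Fan, N. Maus, J. Gardner, H. Moss, G. Pleiss. We still don't understand high-dimensional Bayesian optimization. arXiv:2512.00170, 2025.
- A. El Alaoui, A. Montanari, M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.*, 2021.
- D. Eriksson, M. Pearce, J. Gardner, R. Turner, M. Poloczek. Scalable global optimization via local Bayesian optimization. *NeurIPS*, 2019.
- Z. Fan, W. Wang, S. H. Ng, Q. Hu. Minimizing UCB: a better local search strategy in local Bayesian optimization. *NeurIPS*, 2024.
- P. Frazier. A tutorial on Bayesian optimization. arXiv:1807.02811, 2018.
- B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *Comm. Pure Appl. Math.*, 2025.
- C. Hvarfner, E. Hellsten, L. Nardi. Vanilla Bayesian optimization performs great in high dimensions. *ICML*, 2024.
- D. Jones, M. Schonlau, W. Welch. Efficient global optimization of expensive black-box functions. *J. Global Optim.*, 1998.
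- Z. Karnin, E. Liberty. Online PCA with spectral bounds. *COLT*, 2015.
- S. Müller, A. von Rohr, S. Trimpe. Local policy search with Bayesian optimization. *NeurIPS*, 2021.
- L. Papenmeier, M. Poloczek, L. Nardi. Understanding high-dimensional Bayesian optimization. arXiv:2502.09198, 2025.
- M. Sellke. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. *Comm. Pure Appl. Math.*, 2024.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
- E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.
- A. von Rohr, C. Vernade, C. Fiedler. A frequentist analysis of convergence and regret in local Bayesian optimization. arXiv:2612.31563, 2026.
- K. Wu, K. Kim, R. Garnett, J. Gardner. The behavior and convergence of local Bayesian optimization. *NeurIPS*, 2023.
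- M. Wüthrich, B. Schölkopf, A. Krause. Regret bounds for Gaussian-process optimization in large domains. *NeurIPS*, 2021.
- Z. Xu, H. Wang, J. Phillips, S. Zhe. Standard Gaussian process is all you need for high-dimensional Bayesian optimization. arXiv:2402.02746, 2024.

## A Technical Lemmas

Let $\mathcal H$ be the RKHS of $k$ on $\mathbb R^d$, with norm $\|\cdot\|$, and let $\phi(x)=k(x,\cdot)$. Differentiating the kernel gives two facts.

- At each $x$, the vectors $\phi$, $\partial_i\phi$ and $\partial_i\partial_j\phi+\delta_{ij}\phi$ (for $i\le j$) are orthogonal. Their squared norms are $1$, $1$ and $1+\delta_{ij}$.
- The first three derivatives of $\phi$ along a unit vector have norms $1$, $\sqrt3$ and $\sqrt{15}$.

Let $e_1,e_2,\dots$ be the Gram–Schmidt orthonormalization of $\phi(x_1),\phi(x_2),\dots$, and let $Z_t=(f(x_t)-\mu_{t-1}(x_t))/\sigma_{t-1}(x_t)$. For a repeated query, set $e_t=0$ and let $Z_t$ be an independent standard normal.

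Let $\mathcal F_t$ be generated by the seed and $Z_1,\dots,Z_t$. Then $e_t$ is $\mathcal F_{t-1}$-measurable, and $Z_t$ is standard normal and independent of $\mathcal F_{t-1}$. With $P_t$ the projection onto $e_1,\dots,e_t$, Gaussian conditioning gives
$$\mu_t=\sum_{r\le t}Z_re_r,\qquad \sigma_t(x)=\|(I-P_t)\phi(x)\|,\qquad V_t(x)=1-\frac1d\sum_{r\le t}|\nabla e_r(x)|^2 .$$
In particular,
$$0\le V_{t-1}(x)-V_t(x)\le1/d. \tag{1}$$
Also $|y_n^*|\le\|\mu_n\|$ and $\mathbb E\|\mu_n\|^2\le n$. For $n\ge d$, with probability $1-e^{-\Omega(d)}$,
$$\sum_{r\le n}Z_r^2\le2n,\qquad\text{and hence}\qquad\|u_t\|^2\le 2n/d\ \text{ for all }t\le n. \tag{2}$$

**Lemma 2 (Localization).** *For an integer $J\ge2$, let $R_J=2\sqrt{\log 2J}$. Each of the following sets is covered by $J$ closed balls of radius $R_J$ with $\mathcal F_t$-measurable centers:*

1. *$\{x:V_t(x)<1/2\}$, provided $J\ge4t/d$;*
2. *$\{x:u_t(x)>\delta\}$ for $\delta>0$, on the event $J\ge2\|u_t\|^2/\delta^2$.*

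*Proof.* Take $J$ points at mutual distances at least $R_J$. At distance $r\ge R_J$, the covariance of the values and the cross-covariance of the gradients have norm at most $(1+r^2)e^{-r^2/2}\le1/J$. So the Gram matrix of the vectors $\phi$ at these points is at most $2I$. The same holds for the vectors $\partial_i\phi$.

If all the points were in the first set, summing $\|P_t\partial_i\phi\|^2$ would give $Jd/2<2t$. If all were in the second, we would have $J\delta^2<2\|u_t\|^2$. Both are impossible. The sets are open, so greedily selecting separated rational points gives a measurable cover. ∎

We use the Rademacher–Menshov dyadic decomposition twice. For index sets of size at most $d^2$, there is $\ell=O(\log d)$ with two properties. Each index lies in at most $\ell$ dyadic intervals. Each initial or final segment is a disjoint union of at most $\ell$ of them.

**Lemma 3 (Gaussian sums).** *Let $B_r:\mathcal H\to\mathbb R^d$, for $r\le n\le d^2$, be $\mathcal F_{r-1}$-measurable linear maps. Suppose that $\|B_r\|_F^2\le D$ and $\sum_rB_rB_r^\top\preceq\lambda I$ almost surely. Then $X=\sum_rZ_rB_r$ satisfies*
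$$\mathbb E\Big\|X^\top X-\sum_rB_r^\top B_r\Big\|_F^2=O(\ell^2\lambda nD).$$

*Proof.* Write $X_I=\sum_{r\in I}Z_rB_r$. The difference is the sum of two martingales:
$$\sum_r(Z_r^2-1)B_r^\top B_r+\sum_rZ_r\big(B_r^\top X_{[1,r)}+X_{[1,r)}^\top B_r\big).$$
The first has second moment at most $2\lambda nD$. The second has second moment at most $4\,\mathbb E\sum_r\|B_r^\top X_{[1,r)}\|_F^2$. Decomposing $[1,r)$ dyadically gives the pathwise bound
$$\sum_r\|B_r^\top X_{[1,r)}\|_F^2\le\ell\sum_{I\text{ dyadic}}\sum_r\|B_r^\top X_I\|_F^2\le\ell\lambda\sum_{I\text{ dyadic}}\|X_I\|_F^2 .$$
The last sum has expectation at most $\ell nD$. ∎

## B The Structure of an Adaptive Posterior

We show that, near any center, the posterior depends essentially on a few directions. We also show that each update is approximately linear in the remaining directions. This form resembles the stochastic integrals of incremental message passing (El Alaoui et al., 2021), but here it holds for arbitrary adaptive queries.

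### B.1 Power Series Coordinates

Fix a center $c\in\mathbb R^d$. Identify $h\in\mathcal H$ with the power series $\xi\mapsto e^{|\xi|^2/2}h(c+\xi)$. The monomials $\xi^{\mathbf j}/\sqrt{\mathbf j!}$ form an orthonormal basis, in any orthonormal coordinates (Bargmann, 1961). The vector $\phi(x)$ becomes $\exp\big((x-c)\cdot\xi-|x-c|^2/2\big)$.

Let $a(w)$ differentiate the series along $w$, and let $a^*(w)$ multiply it by $w\cdot\xi$. We write $a_i,a_i^*$ for the coordinate directions. These operators are adjoint to each other, and
$$a(w)a^*(w')=a^*(w')a(w)+w\cdot w',\qquad \partial_w\phi(x)=a^*(w)\phi(x)-\big(w\cdot(x-c)\big)\phi(x).$$
If $h$ has degree at most $D$, then $\sum_i\|a_ih\|^2\le D\|h\|^2$.

Let $\Pi$ be an orthogonal projection of $\mathbb R^d$ with $\Pi c=c$, and put $\Pi^\perp=I-\Pi$. Let $N$ be the operator that counts the degree in the variables $\Pi^\perp\xi$. Let $\Gamma$ be the orthogonal projection onto the kernel of $N$. With $z=\Pi^\perp x$, expanding $e^{z\cdot\xi}$ gives
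$$\Gamma\phi(x)=e^{-|z|^2/2}\phi(\Pi x),\qquad \phi(x)=\Gamma\phi(x)+a^*(z)(N+1)^{-1}\phi(x). \tag{3}$$
The squared norms of the components of $\phi(x)$ with $N=0,1,2,\dots$ are the Poisson probabilities with mean $|z|^2$.

### B.2 The Structure Lemma

Given a radius $R$, consider the vectors $\phi(x)$ and $\partial_w\phi(x)$ with $|x-c|\le R$ and $|w|=1$. Call $\psi\in\mathcal H$ *simple* if it is a linear combination of two of them, with coefficients in $[-10,10]$.

In this appendix and in §C.1, the symbols $\approx$ and $\lesssim$ allow a uniform additive error $d^{-c_0}$. The absolute constant $c_0>0$ may decrease from line to line.

**Lemma 4.** *Let $d\le n\le d^{1+o(1)}$ and $1\le R^2=o(\log d)$. Let $G\subset\{0,\dots,n\}$ be deterministic with $|G|\le d^{o(1)}$. Put $\tau=\min G$, and let $c$ be $\mathcal F_\tau$-measurable. For large $d$, with probability at least $1-d^{-0.01}$, (2) holds and there exist:*

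- *increasing orthogonal projections $\Pi_s$, for $s\in G$, with $\Pi_sc=c$ and associated projections $\Gamma_s$;*
- *positive semidefinite quadratic forms $Q_{s,t}$ on $\mathcal H$, additive over time intervals $(s,t]$;*
- *linear maps $\Psi_{s,t}:\mathcal H\to\mathbb R^d$, for $s<t$ in $G$, with $\Pi_s\Psi_{s,t}=0$ and $\Psi_{s,t}\Gamma_t=\Psi_{s,t}$.*

*They satisfy the following for all times in $G$, all $|x-c|\le R$ and all simple $\psi$.*

- **(a)** *$V_t(x)\approx1-Q_{0,t}(\phi(x))$. Also $Q_{0,t}(\psi)\lesssim\|\psi\|^2$ and $Q_{s,t}(\psi)\lesssim\frac{t-s}d\|\psi\|^2$.*
- **(b)** *$Q_{0,s}(\psi-\Gamma_s\psi)\approx0$ and $\langle u_s,\psi-\Gamma_s\psi\rangle\approx0$.*
- **(c)** *$|\Psi_{s,t}\psi|^2\approx Q_{s,t}(\psi)$.*
- **(d)** *$u_t(x)-u_s(x)\approx x\cdot\Psi_{s,t}\phi(x)$. The same holds after differentiating both sides along any unit vector.*

*Proof.* Throughout the proof we allow $|x-c|\le R+1$. We have $\|\partial_w\phi(x)-(\phi(x+hw)-\phi(x))/h\|\le h$. So if a seminorm is bounded by $d^{o(1)}\|\cdot\|$ and is $\approx0$ on these vectors $\phi(x)$, it is $\approx0$ on all simple vectors. We call this the *difference argument*.

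**Step 1: truncation.** Let $D=\lceil\log^2d\rceil$, and let $\bar h$ be the part of $h$ of degree at most $D$. By the Poisson tail bound, $h-\bar h$ and its gradient are at most $d^{-\omega(1)}\|h\|$ on the ball. We ignore these errors. Define
$$A(h)\psi=\big(\langle a_i\bar h,\psi\rangle\big)_{i\le d},\qquad\gamma(h)=A(h)A(h)^\top,\qquad A_r=A(e_r).$$
Then $\operatorname{tr}\gamma(h)\le D\|h\|^2$.

Let $F$ satisfy $F(0)=0$ and $|F|\le1$. By (3), $F(N)\phi(x)=a^*(z)\psi'$ for some $\psi'$ with $\|\psi'\|\le1$. Since $\|a(z)\bar h\|^2=z^\top\gamma(h)z$, we obtain
$$\langle\bar h,F(N)\phi(x)\rangle^2\le z^\top\gamma(h)z,\qquad|A(h)F(N)\phi(x)|^2\le D\,z^\top\gamma(h)z. \tag{4}$$

**Step 2: the projections.** We use the online PCA rule of Karnin and Liberty (2015). Put $\Lambda=d^{0.9}$ and $e_{n+1}=0$. For $\tau\le t\le n$, define the increasing, $\mathcal F_t$-measurable matrices
$$S_t=\sum_{r\le t+1}\gamma(e_r)+d\sum_{s\in G,\ s\le t}\gamma\big(\mu_s/\|\mu_s\|\big),$$
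where terms with $\mu_s=0$ are omitted.

Start from the span of $c$. At time $t$, while some unit vector $w$ orthogonal to the current subspace has $w^\top S_tw>\Lambda$, adjoin one such vector. Let $\Pi_t$ project onto the resulting subspace. Then
$$\Pi_t^\perp S_t\Pi_t^\perp\preceq\Lambda I,\qquad\operatorname{rank}\Pi_n\le k_0:=1+\lceil D(n+d|G|)/\Lambda\rceil=d^{0.1+o(1)}. \tag{5}$$
We claim that
$$\sum_{\tau<r\le n}\Pi_{r-1}^\perp\gamma(e_r)\Pi_{r-1}^\perp\preceq\lambda I,\qquad\lambda:=\ell^2\Lambda. \tag{6}$$

Extend the selected vectors, in order, to an orthonormal basis $w_1,\dots,w_d$. For $y\in\mathbb R^d$ and a dyadic interval $I$, let $y_I$ be the part of $y$ with indices in $I$. Each $\Pi_{r-1}^\perp y$ is a sum of at most $\ell$ vectors $y_I$, each annihilated by $\Pi_{r-1}$.

Fix $I$, and apply (5) at the last time that $y_I$ is used. This bounds the sum of $y_I^\top\gamma(e_r)y_I$ over all its uses by $\Lambda|y_I|^2$. By Cauchy–Schwarz, the quadratic form in (6) is at most $\ell\Lambda\sum_I|y_I|^2\le\ell^2\Lambda|y|^2$.

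**Step 3: parts (a) and (b).** Define
$$Q_{s,t}(\psi)=\frac1d\sum_{s<r\le t}|A_r\psi|^2 .$$
Up to truncation, $\nabla e_r(x)=A_r\phi(x)-e_r(x)(x-c)$. Since $\sum_re_r(x)^2\le1$, the formula for $V_t$ follows.

For the bounds on $Q$, we may discard the part of $\psi$ of degree at least $D$. The Gram matrix of the vectors $a_i^*\psi$ is then $\|\psi\|^2I+\gamma(\psi)$. The operator $\sum_{s<r\le t}\bar e_r\bar e_r^\top$ lies between $0$ and $I$ and has trace at most $t-s$. So $d\,Q_{s,t}(\psi)$ is at most the sum of the $\min\{t-s,d\}$ largest eigenvalues of that Gram matrix. Hence, for all $0\le s<t\le n$ and all $\psi\in\mathcal H$,
$$d\,Q_{s,t}(\psi)\le\big(\min\{t-s,d\}+D\big)\|\psi\|^2 .$$
This proves (a).

For $\psi=\phi(x)$, (4) and (5) give
$$Q_{0,s}(\psi-\Gamma_s\psi)\le\frac{D\Lambda(R+1)^2}d,\qquad\langle\bar u_s,\psi-\Gamma_s\psi\rangle^2\le\frac{\|u_s\|^2\Lambda(R+1)^2}d.$$
The difference argument proves (b).

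**Step 4: part (c).** Let $F(0)=0$ and $F(j)=1/(j+1)$ for $j\ge1$. With $N_t$ the degree operator of $\Pi_t$, set
$$B_r=\Pi_{r-1}^\perp A_r\Gamma_{r-1},\qquad B_r'=\Pi_{r-1}^\perp A_rF(N_{r-1}),\qquad\Psi_{s,t}=\frac1{\sqrt d}\sum_{s<r\le t}Z_rB_r .$$
The two identities required of $\Psi_{s,t}$ hold because the projections increase.

By (6), Lemma 3 applies to both $B_r$ and $B_r'$, and bounds the second moment by $d^{1.9+o(1)}$. Apply Markov's inequality and a union bound. Except with probability $d^{-0.02+o(1)}$, the Frobenius norm in Lemma 3 is at most $d^{0.96}$ for both families and all intervals with endpoints in $G$. In particular,
$$\|\Psi_{s,t}\|\le d^{o(1)},\qquad|\Psi_{s,t}\psi|^2\approx\frac1d\sum_{s<r\le t}|B_r\psi|^2 .$$

It remains to replace $B_r$ by $A_r$. We have
$$(A_r-B_r)\phi(x)=\Pi_{r-1}A_r\phi(x)+\Pi_{r-1}^\perp A_r(I-\Gamma_{r-1})\phi(x).$$
By Bessel's inequality, the squared norms of the first terms sum to at most $\sum_{i\le k_0}\|a^*(w_i)\phi(x)\|^2\le k_0+(R+1)^2$. By (4) and (6), those of the second terms sum to at most $D\lambda(R+1)^2$. So the seminorm $\big(d^{-1}\sum_r|(A_r-B_r)\psi|^2\big)^{1/2}$ is $\approx0$ at $\psi=\phi(x)$. The difference argument gives (c).

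**Step 5: part (d).** Since $(N+1)^{-1}=\Gamma+F(N)$, (3) gives
$$\langle\bar e_r,\phi(x)\rangle=\langle\bar e_r,\Gamma_{r-1}\phi(x)\rangle+x\cdot B_r\phi(x)+(x-c)\cdot B_r'\phi(x).$$
Multiply by $Z_r/\sqrt d$ and sum over $s<r\le t$. The middle terms give $x\cdot\Psi_{s,t}\phi(x)$. The last terms contribute $\approx0$, because Step 4, (4) and (6) give
$$\Big|\sum_rZ_rB_r'\phi(x)\Big|^2\le D\lambda(R+1)^2+d^{0.96}.$$

For the first terms, take $p\in\mathbb R^{k_0}$ with $|p|\le R+1$. Let $\mathcal E_r(p)$ be the series $\exp\big(\sum_{i\le\operatorname{rank}\Pi_{r-1}}p_i\,w_i\cdot\xi\big)$. Then
$$\Gamma_{r-1}\phi(x)=e^{-|x-c|^2/2}\mathcal E_r(p)\qquad\text{when }p_i=w_i\cdot(x-c).$$
The norm of $\mathcal E_r(p)$ and its Lipschitz constant in $p$ are at most $d^{o(1)}$.

For fixed $p$, the coefficients $\langle\bar e_r,\mathcal E_r(p)\rangle$ are predictable. Apply Bessel's inequality on each stretch of time where the projection is constant. The squared coefficients then sum to at most $(k_0+1)d^{o(1)}$. The exponential martingale inequality gives
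$$\Pr\Big(\Big|\sum_{s<r\le t}Z_r\langle\bar e_r,\mathcal E_r(p)\rangle\Big|>d^{0.2}\Big)\le\exp\big(-d^{0.3-o(1)}\big).$$
A $d^{-2}$-net of the possible $p$ has size $\exp(d^{0.1+o(1)})$. Take a union bound over the net and over $s,t$. By (2), the bound extends to all $p$ with additional error $o(1)$. So the first terms also contribute $\approx0$.

This proves (d) for values. The difference of its two sides has second directional derivatives at most $d^{o(1)}$. A finite difference therefore gives the claim for first derivatives. ∎

## C Convergence Proofs

### C.1 Proof of Theorem 1

We may assume $n\ge d$. Fix $\delta\in(0,1)$, and put
$$J=\lceil4n/(\delta^2d)\rceil,\qquad R=R_J,\qquad\eta=\delta^2/R^4 .$$
Choose a grid $G$ from $0$ to $n$ with gaps at most $\eta d$ and with $|G|\le d^{o(1)}$.

For each $\tau\in G$, Lemma 2 supplies $J$ centers for the set $\{u_\tau>\delta\}$. Apply Lemma 4 to each center, with the grid $G\cap[\tau,n]$. By a chi-squared tail bound, we may also require $\|u_t-u_s\|\le2\delta$ for consecutive grid times. All these events hold together with probability at least $1-d^{-0.005}$.

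Take any $x$ with $u_n(x)>3\delta$. Let $t_0$ be the first grid time with $u_{t_0}(x)>\delta$, so that $u_{t_0}(x)\le3\delta$. Use a center from time $t_0$ whose ball contains $x$. Let $t_0<\dots<t_m=n$ be the remaining grid times, and put
$$\phi=\phi(x),\qquad q_j=|\Pi_{t_j}^\perp x|^2\le R^2,\qquad K_j=1-V_{t_j}(x).$$
By (1), $0\le K_j-K_{j-1}\le\eta$. By (a) and (b),
$$K_j\approx Q_{0,t_j}(\Gamma_{t_j}\phi)\lesssim e^{-q_j}.$$

Next use (b) and (3), and then (d) at the point $\Pi_{t_j}x$:
$$u_{t_j}(x)-u_{t_{j-1}}(x)\approx e^{-q_j/2}\big(u_{t_j}-u_{t_{j-1}}\big)(\Pi_{t_j}x)\approx(\Pi_{t_j}-\Pi_{t_{j-1}})x\cdot\Psi_{t_{j-1},t_j}\phi .$$
Put $\omega_j=\sqrt{K_{j-1}}+\sqrt\eta\ge\sqrt{K_j}$. By (a) and (c), the increment is
$$\lesssim\sqrt{(q_{j-1}-q_j)(K_j-K_{j-1})}\le\frac12\omega_j(q_{j-1}-q_j)+\frac{K_j-K_{j-1}}{2\omega_j}.$$
The last terms sum to at most $\sum_j(\sqrt{K_j}-\sqrt{K_{j-1}})\le1$.

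Since $e^{R^2}\le d^{o(1)}$, we have $q_j\lesssim\log(1/K_j)$. Summation by parts, with $K_{-1}=0$, gives
$$\sum_j\omega_j(q_{j-1}-q_j)\le\sqrt\eta R^2+\sum_{j=0}^{m-1}\big(\sqrt{K_j}-\sqrt{K_{j-1}}\big)q_j\lesssim\delta+\int_0^1\log(1/s^2)\,ds=\delta+2 .$$
Hence $Y_n\le\sup_xu_n(x)\le2+4\delta$ for large $d$. By Cauchy–Schwarz, the exceptional event contributes at most $(n/d)^{1/2}d^{-0.0025}=o(1)$ to $\mathbb EY_n$. ∎

### C.2 The Key Inequality

From now on $n=O(d)$, and $R$ and $|G|$ are bounded. The symbols $\approx$ and $\lesssim$ allow a uniform additive error $o(1)$. The letter $C$ denotes absolute constants, which do not depend on $n/d$, $R$ or $|G|$.

**Lemma 5.** *Work on the event of Lemma 4, and let $t=\max G$. Let $x\in\mathcal X$ satisfy $|x-c|\le R$. Suppose that $E=u_t(x)\in[0,2)$ and $E\ge M_t-d^{-1/2}$. For $s\in G$, write*
$$V_s=V_s(x),\qquad q_s=|\Pi_s^\perp x|^2,\qquad b_s=V_s-(1-e^{-q_s}).$$

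1. *If $s<t$ and $V_s<1/2$, then $(2-E)\max\{b_s/2,\ E-M_s\}\lesssim V_t+CV_s^2$.*
2. *If $s'\in G$ and $s<s'\le s+d/4$, then $V_s-V_{s'}\lesssim3b_s+b_{s'}$.*

*Proof.* Write $\phi=\phi(x)$. By (a) and (b),
$$b_s\approx\|\Gamma_s\phi\|^2-Q_{0,s}(\Gamma_s\phi)\gtrsim0. \tag{7}$$

**Part 1.** Drop the subscript $s$ from $\Pi,\Gamma,V,q,b$. Put
$$\Psi=\Psi_{s,t},\qquad z=\Pi^\perp x,\qquad m=\Psi\phi,\qquad w=Ez-m,\qquad g=z\cdot(m-w).$$
The vectors $z,m,w$ lie in the kernel of $\Pi$. By (7) and $V<1/2$, we have $q\lesssim2V$. By (a) and (c), $|m|^2\approx V-V_t$. Hence $|w|^2\lesssim16V$. Since $m+w=Ez$,
$$|m|^2-|w|^2=Eg. \tag{8}$$

*Stationarity.* Let $y$ be a unit vector with $\Pi y=0$. Then $y\perp c$, so $|y\cdot x|\le R$. The points $x\pm hy$ are therefore within distance $(hR+h^2)/\rho_d$ of $\mathcal X$. The first two derivatives of $u_t$ are bounded by (2), so near-maximality gives
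$$|\partial_yu_t(x)|\le d^{-1/2}/h+O\big(h+1/\rho_d\big).$$
Taking $h=d^{-1/4}$ shows that $\partial_yu_t(x)\approx0$.

By (b), $\partial_yu_s(x)\approx-(y\cdot z)u_s(x)$. By (d), $E\approx u_s(x)+z\cdot m$ and
$$\partial_y(u_t-u_s)(x)\approx y\cdot m+z\cdot\Psi a^*(y)\phi-(y\cdot z)(z\cdot m).$$
Adding the two derivatives gives, for all bounded $y$ in the kernel of $\Pi$,
$$z\cdot\Psi a^*(y)\phi\approx y\cdot w. \tag{9}$$

*A test vector.* For $\theta\in[0,1]$, consider the simple vector
$$\psi=\theta\big(\phi-a^*(z)\phi\big)+a^*(w)\phi .$$
It has $\Gamma\psi=\theta\Gamma\phi$. By (9), $z\cdot\Psi\psi\approx\theta g+|w|^2$.

We now bound $\|(I-\Gamma)\psi\|$. Since $a^*(z)\phi=N\phi$, the vector $\phi-a^*(z)\phi$ has no component with $N=1$. Its part with $N\ge2$ has squared norm
$$\sum_{j\ge2}(j-1)^2e^{-q}q^j/j!\le q^2 .$$
The vector $a^*(w)\phi$ has squared norm $|w|^2+(w\cdot z)^2$, and its component with $N=1$ has squared norm $e^{-q}|w|^2$. Its part with $N\ge2$ therefore has squared norm at most $2q|w|^2$. Together,
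$$\|(I-\Gamma)\psi\|^2\le|w|^2+2q^2+4q|w|^2\lesssim|w|^2+CV^2 .$$

By (a), (b), (c) and (7),
$$|\Psi\psi|^2\approx Q_{0,t}(\psi)-Q_{0,s}(\psi)\lesssim\|\psi\|^2-Q_{0,s}(\Gamma\psi)\lesssim\theta^2b+|w|^2+CV^2 .$$
The inequality $2z\cdot\Psi\psi\le q+|\Psi\psi|^2$ now gives
$$|w|^2+2\theta g\lesssim q+\theta^2b+CV^2 .$$
Substitute (8) and $|m|^2\approx V-V_t\ge b+q-q^2/2-V_t$. The terms $q$ cancel, leaving
$$(1-\theta^2)\,b+(2\theta-E)\,g\ \lesssim\ V_t+CV^2. \tag{10}$$

Taking $\theta=E/2$ proves the bound on $b$, because $1-E^2/4\ge(2-E)/2$.

For the other bound, we may assume $E\ge M_s$. Since $\Pi x\in\mathcal X$, (b) and (3) give $u_s(x)\lesssim e^{-q/2}M_s$. Hence
$$g=2z\cdot m-Eq\gtrsim2e^{-q/2}(E-M_s)+E\big(2-2e^{-q/2}-q\big)\gtrsim E-M_s-CV^2 .$$
Taking $\theta=1$ in (10) completes Part 1.

**Part 2.** By (a) and (b),
$$V_s-V_{s'}\approx Q_{s,s'}(\Gamma_{s'}\phi)\le2Q_{s,s'}(\Gamma_s\phi)+2Q_{s,s'}\big((\Gamma_{s'}-\Gamma_s)\phi\big).$$
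By (a) and (7), the first term is $\lesssim2b_s$. By (a), the second is
$$\lesssim\tfrac12\big(e^{-q_{s'}}-e^{-q_s}\big)=\tfrac12\big(V_s-V_{s'}-b_s+b_{s'}\big).$$
Rearranging proves the claim. ∎

### C.3 Proof of Proposition 1

Lemma 5 gives the result once we control its error term $V_s^2$. We do so by backward induction.

We may assume $\eta\le1/64$. Choose a grid $G$ from $s$ to $t$, with boundedly many points and gaps at most $\sqrt\eta\,d$. For each $r\in G$, cover $\{V_r<1/2\}$ using Lemma 2 with $J=\lceil4\alpha\rceil$. Apply Lemma 4 to each center, with the grid $G\cap[r,t]$. With high probability, all these boundedly many applications succeed.

Take $x$ as in the proposition. Put $\Delta=2-E$ and $\nu=V_t(x)+\eta$. If $\nu\ge c_1\Delta^2/L^2$, we are done, so assume the opposite. Then $\Delta>\sqrt\eta$. Taking $c_1\le1/64$ also gives $2\sqrt\nu<1/2$. Since $\nu\ge\eta$, errors $o(1)$ can be absorbed into multiples of $\nu$.

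We claim that $V_r(x)\le\sqrt\nu$ for all $r\in G$. This is clear for $r=t$. Suppose it holds at the grid time following $r$. By (1),
$$V_r(x)\le\sqrt\nu+\sqrt\eta\le2\sqrt\nu<1/2 .$$
So $x$ lies in one of the balls chosen at time $r$, and we use Lemma 5 for that ball.

Every $r'\in G\cap[r,t)$ has $V_{r'}(x)^2\le4\nu$. Part 1 therefore gives
$$b_{r'}\le C\nu/\Delta,\qquad\Delta\,(E-M_{r'})\le C\nu. \tag{11}$$
Also $b_t\le\nu$ by definition. Join $r$ to $t$ by at most $9L$ steps within $G$, each of length at most $d/4$. Summing Part 2 over these steps gives
$$V_r(x)\le CL\nu/\Delta\le C\sqrt{c_1}\,\sqrt\nu .$$
For a small enough absolute constant $c_1$, this closes the induction.

At $r=r'=s$, (11) gives $\nu\ge\Delta(E-M_s)/C$. Taking $c_1\le1/C$ finishes the proof. ∎

### C.4 Proof of Lemma 1

Write $x=x_t^*$, $v=V_t(x)$ and $\Sigma=\operatorname{Cov}_t(\nabla f(x))$. Since $0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma=vd$, at least $vd/2$ eigenvalues of $\Sigma$ are at least $v/2$.

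Let $W=\nabla^2u_t(x)+Y_tI$. Bessel's inequality gives $\|W\|_F^2\le2\|u_t\|^2\le4\alpha$. So at most $4\alpha$ eigenvalues of $W$ are below $-1$. Counting dimensions, for large $d$ there is a unit vector $w\perp x$ with
$$w^\top\Sigma w\ge v/2,\qquad w^\top\nabla^2u_t(x)w\ge-1-Y_t\ge-4 .$$

Choose the sign of $w$ so that $\partial_wu_t(x)\ge0$. We have $\mu_t(x)=y_t^*$ and $\sigma_t(x)=0$, so Taylor expansion gives
$$\mu_t(x+hw)\ge y_t^*-\sqrt d\,\big(2h^2+O(h^3)\big),\qquad\sigma_t(x+hw)\ge h\sqrt{v/2}-h^2 .$$
Projecting $x+hw$ onto $\mathcal X$ moves it by at most $h^2/(2\rho_d)$. This changes $\mu_t+\beta\sigma_t$ by $o(\sqrt d\,h^2)$.

For $h=o(1)$ and large $d$, the supremum is therefore at least $\beta h\sqrt{v/2}-3\sqrt d\,h^2$. Take $h=\beta\sqrt{v/2}/(6\sqrt d)$. ∎

### C.5 Proofs of Theorem 2 and Corollary 1

Set
$$L=\Big\lceil\frac2{c_1\zeta\varepsilon}\Big\rceil,\qquad\chi=\frac{c_1\zeta}{18L},\qquad J=\Big\lceil\frac6{\chi\varepsilon}\Big\rceil,\qquad n=JLd .$$
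Then $n\le Cd/(\zeta\varepsilon)^3$. Since $Y_t$ is nondecreasing, it suffices to show that $Y_n\ge2-\varepsilon$ with high probability. Write $v_t=V_t(x_t^*)$.

**Step 1: expected improvement is realized.** For every real $z$,
$$\operatorname{Var}(Z-z)_+\le3\,\mathbb E(Z-z)_+ .$$
For $z<0$, the variance is at most $1$ and the mean exceeds $1/3$. For $z\ge0$, use $\mathbb E(Z-z)_+^2=2\int_z^\infty\mathbb E(Z-r)_+\,dr$ together with $\mathbb E(Z-r)_+\le\Pr(Z>r)$ for $r\ge0$.

The increment $y_{t+1}^*-y_t^*$ has conditional mean $\mathrm{EI}_t(x_{t+1})$. Since $\sigma_t\le1$, its conditional variance is at most three times that mean. The martingale of centered increments thus has second moment at most $3\,\mathbb E(y_n^*-y_1^*)\le3\sqrt n$. By Doob's inequality, it stays within $d^{1/3}$ of zero with high probability.

Work on this event, on (2), and on the event $Y_1\approx0$. Suppose for contradiction that $Y_n<2-\varepsilon$. Definition 1 and Lemma 1 give
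$$Y_t-Y_s\gtrsim\frac\zeta d\sum_{s\le r<t}v_r\qquad(d/2\le s<t\le n). \tag{12}$$
Times with $v_r<d^{-1/2}$ contribute only $o(1)$ to the right side.

Definition 1 also gives $\mathrm{EI}_t(x_{t+1})\ge\kappa\sqrt d\,(M_t-Y_t)$. Hence $\sum_{d/2\le t<n}(M_t-Y_t)=O(1)$. Call a time $t$ *tight* if $M_t-Y_t\le d^{-1/2}$. All but $O(\sqrt d)$ times in $[d/2,n)$ are tight.

**Step 2: Proposition 1 holds at most pairs of times.** Apply the proposition with $\alpha=JL$ and window length $3L$. It holds for each fixed $\eta$, so it also holds for some sequence $\eta_d\to0$.

Its failure probability is $o(1)$ uniformly in $(s,t)$. By Markov's inequality, with high probability it fails for only $o(d^2)$ admissible pairs, and for only $o(d)$ admissible pairs of the form $(0,t)$. We work on this event too.

**Step 3: the gains persist.** Let block $j$ consist of the times $(j-1)Ld\le t<jLd$. With the convention $Y_0=0$, put
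$$\delta_j=Y_{jLd}-Y_{(j-1)Ld},\qquad\Delta_j=2-Y_{jLd}>\varepsilon .$$
By (1), $v_r\ge1-r/d$. Applying (12) between times $d/2$ and $d$ gives $\delta_1\gtrsim\zeta/8$.

Let $1\le j<J$. By (12), at least half of the times $t$ in block $j+1$ satisfy
$$v_t\lesssim\frac{2\delta_{j+1}}{\zeta L}.$$
By Steps 1 and 2, we can choose such a tight time $t$, and a tight time $s$ in block $j-1$, for which Proposition 1 holds. When $j=1$, we take $s=0$ instead, where $M_0=0$.

Apply the proposition to $x=x_t^*$. Here $E=Y_t\in[0,2)$, $2-E\ge\Delta_{j+1}>\varepsilon$ and $E-M_s\gtrsim\delta_j$. Therefore
$$\frac{2\delta_{j+1}}{\zeta L}\gtrsim c_1\min\Big\{\frac{\Delta_{j+1}^2}{9L^2},\ \varepsilon\delta_j\Big\}.$$
By the choice of $L$ and $\chi$, this implies
$$\delta_{j+1}\gtrsim\min\{\chi\Delta_{j+1}^2,\ \delta_j\}.$$

The gaps $\Delta_j$ are nonincreasing, and $\chi\Delta_1^2\le\zeta/9$. Induction over the boundedly many blocks gives $\delta_j\gtrsim\chi\Delta_j^2$. For large $d$, it follows that
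$$\Delta_{j-1}-\Delta_j\ge\chi\Delta_j^2/2\qquad(1\le j\le J).$$
At most $1+2/(\chi2^i\varepsilon)$ indices can therefore have $\Delta_j\in[2^i\varepsilon,2^{i+1}\varepsilon)$. Summing over $0\le i\le\log_2(2/\varepsilon)$ gives
$$J\le\log_2(4/\varepsilon)+\frac4{\chi\varepsilon}\le\frac5{\chi\varepsilon}.$$
This contradicts the choice of $J$ and proves Theorem 2.

In Corollary 1, convergence in probability follows from Theorems 1 and 2. Since $Y_n\ge Y_1$ and $\mathbb E|Y_1|\to0$, it implies $\liminf\mathbb EY_n\ge2$. Theorem 1 gives the matching upper bound uniformly over policies. ∎

### C.6 Proof of Proposition 2

Let $n\le\alpha d$ with $\alpha\ge1$, and fix $\delta>0$. The posterior sample $\tilde f$ drawn at time $t$ has the same marginal law as $f$.

The domain contains at least $\rho_d^{\,d}$ points at mutual distances at least $1$. Sudakov's minoration gives $\mathbb E\max_{\mathcal X}\tilde f=\Omega(\sqrt{d\log\rho_d})$. By Gaussian concentration, the maximum is at least half its expectation, except with probability $e^{-\Omega(d)}$.

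Now condition on the observed history, and suppose that $\|u_t\|^2\le2\alpha$. Lemma 2 covers $\{u_t>\delta\}$ by $O(1)$ balls of radius $R=O(1)$. The centered Gaussian process $\tilde f-\mu_t$ has variance at most $1$, and its increments have variance at most $|x-x'|^2$. The Sudakov–Fernique comparison with a random linear function bounds its expected supremum on each ball by $R\sqrt d$. By concentration, except with probability $e^{-\Omega(d)}$,
$$\tilde f\le(\sqrt{2\alpha}+R+1)\sqrt d\quad\text{on }\{u_t>\delta\}.$$

Since $\rho_d\to\infty$, the maximizer of $\tilde f$ lies outside this set. A union bound shows that, with high probability, $u_t(x_{t+1})\le\delta$ for all $t<n$. Then
$$Y_1\le Y_n\le\delta+\max_{t\le n}|Z_t|/\sqrt d .$$
Both $Y_1$ and the last term tend to zero in probability, and $\delta$ is arbitrary. ∎
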